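\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\id}{\mathds{1}}
\newcommand{\IPR}{\mathrm{IPR}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Hamiltonian learning at the Cram\'er--Rao rate via pairs of copies of an unknown evolving state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A many-body Hamiltonian can be inferred from the evolution of one unknown state, but the tomographic error bound for this task grows exponentially with the number of qubits. We remove this growth by processing copies of the state in pairs. For every few-body Hamiltonian and every unknown pure state, the mean squared error comes within a factor of five of the quantum Cram\'er--Rao bound of an observer who knows the state. The number of shots needed to reach this regime is polynomial in the number of couplings, the observation time and the inverse Fisher information. For lattice models with weakly random couplings, we prove that this information is at least inverse polynomial for any fixed pure state, delocalized or not. Single-copy strategies need exponentially many shots, even on maximally delocalized states.
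\end{abstract}

\section{Introduction}

Quantum simulators and processors have reached sizes at which their interactions must be inferred from data. This is the task of Hamiltonian learning. Its cost is usually measured by the number $N_S$ of shots needed to reconstruct the $l$ couplings of a system of $N_q$ qubits to a given accuracy.

If the experimenter can choose the input states, local Hamiltonians are learned efficiently~\cite{daSilva,Zubida,HKT,Franca}, and interleaved control gives Heisenberg scaling~\cite{HTFS}. Recent protocols for generic Hamiltonians need only uniform product inputs~\cite{Gong}, or random product inputs and a single evolution time~\cite{Cedillo}. Less is known when the device supplies one state that the experimenter neither chooses nor knows. A stationary state can determine the Hamiltonian up to scale, with an error governed by a spectral gap that is usually assumed or computed numerically~\cite{Qi,Chertkov,Bairey}. Li, Zou and Hsieh studied reconstruction from a single quench, at exponential cost~\cite{Li}.

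Rattacaso, Passarelli and Lucignano~\cite{RPL} proposed to learn the couplings from tomography of one trajectory, sampled with time step $\delta t$. By error propagation they bounded the relative error as
\begin{equation}\label{eq:old}
\varepsilon\le\sqrt{l\tr M^{-2}}\left(16\frac{(3/2)^{N_q/2}}{\sqrt{N_S}}+4\|H\|\delta t\right),
\end{equation}
where $M$ is their Total Quantum Covariance Matrix (TQCM) divided by the number of time steps. They compared Eq.~\eqref{eq:old} to a Cram\'er--Rao bound. They also argued that, after equilibration, $M$ is large when the inverse participation ratio (IPR) of the state in the energy eigenbasis is close to its minimum.

Here we strengthen both parts of that result. A swap test between two points of the trajectory replaces the exponential factor in Eq.~\eqref{eq:old} by a polynomial one and removes the term in $\delta t$ (Theorem~\ref{th:bound}). For pure states, a further stage attains the quantum Cram\'er--Rao bound itself up to a factor of five, after polynomially many shots (Theorem~\ref{th:CR}). These two results need no randomness and no geometric locality. We then prove that delocalization is unnecessary for lattice models with weakly random couplings: any fixed pure state has an inverse-polynomial TQCM, without waiting for equilibration (Theorem~\ref{th:gap}). Finally, every single-copy method needs $\Omega(2^{N_q/2})$ shots on the optimal states of Ref.~\cite{RPL} when their phases are unknown (Theorem~\ref{th:single}).

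\section{Hamiltonian learning algorithm}\label{sec:alg}

Let $H=\sum_{i=1}^l h_iL_i$, where the $L_i$ are known, distinct, non-identity Pauli strings of weight at most $k$, and $|h_i|\le1$. To a coefficient vector $a$ we associate $A=\sum_ia_iL_i$. Norms without a subscript are Euclidean for vectors and operator norms for matrices, so $\|H\|\le l$ and $\|A\|\le\sqrt l\,\|a\|$. We write $d=2^{N_q}$. Constants $C$ and $c$ may change from line to line.

The device always starts from the same unknown state $\rho$. We choose a time $t\ge0$ and receive $\rho(t)=e^{-iHt}\rho e^{iHt}$. One shot of our algorithms consumes two such copies. Given a probability distribution $\mu$ of times in $[0,T]$, define
\begin{equation}
M_{ij}=-\int d\mu(t)\tr\big([L_i,\rho(t)][L_j,\rho(t)]\big),\qquad
b_j=\int d\mu(t)\tr\big(-i[L_j,\rho(t)]\,\dot\rho(t)\big).
\end{equation}
For $\mu$ uniform on a grid, $M$ is the matrix in Eq.~\eqref{eq:old}. The equation of motion gives $Mh=b$, the linear system of Ref.~\cite{RPL}. We estimate its entries without reconstructing the state.

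All entries are expressed through
\[
\Xi_{t,t'}(P,P')=\tr\big(\rho(t)P\rho(t')P'\big).
\]
The integrand of $M_{ij}$ is $\Xi_{t,t}(\{L_i,L_j\},\id)-2\Xi_{t,t}(L_i,L_j)$. The integrand of $b_j$ is the derivative at $s=0$ of
\[
\beta_j(s)=\tr\big(-i[L_j,\rho(t)]\rho(t+s)\big)=-2\im\Xi_{t,t+s}(L_j,\id).
\]

We measure $\Xi$ by a generalized swap test~\cite{Ekert} followed by randomized measurements~\cite{HKP}, a combination due to Zhou and Liu~\cite{Zhou}. An ancilla in $\ket+$ controls the swap $\mathbb S$ of two registers holding $\rho(t)\otimes\rho(t')$. Afterwards the expectation of $(\sigma^x+i\sigma^y)\otimes P\otimes P'$ equals $\Xi_{t,t'}(P,P')$. Every qubit is then measured in a uniformly random Pauli basis. A string of weight $w$ is estimated without bias by $3^w$ times the product of its outcomes if its bases were selected, and by zero otherwise.

For the derivative we use polynomial interpolation, as in Ref.~\cite{Franca}. Let $\Lambda\ge\sum_i|h_i|$ be a known bound, for instance $\Lambda=l$. Put $r=\lceil\log_2N_S\rceil$ and $\tau=1/(4\Lambda r)$. We replace $\beta_j'(0)$ by
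\begin{equation}\label{eq:der}
\sum_{n=1}^rc_n\beta_j(n^2\tau),\qquad
c_n=\frac{2(-1)^{n-1}}{n^2\tau}\binom{2r}{r+n}\binom{2r}{r}^{-1}.
\end{equation}

Each shot starts by drawing $t$ from $\mu$. Half of the shots use $t'=t$ and give an estimate $\hat M$. The others draw $n$ with probability $|c_n|/\|c\|_1$, use $t'=t+n^2\tau$, and weight the result by $\|c\|_1\operatorname{sgn}c_n$. Their average is $\hat b$. The output is $\hat h=\hat M^{-1}\hat b$. A shot requires $N_q$ Fredkin gates and single-qubit measurements, and the classical processing is polynomial in $l$ and $N_S$.

\section{Uncertainty estimation}

Let $\lambda$ be the smallest eigenvalue of $M$. The two theorems of this section are proved in Appendix~\ref{app:A}.

\begin{theorem}\label{th:bound}
Let $\rho$ be any state, pure or mixed, let $N_S\ge2$ and $0<\zeta<1$, and put
\[
\theta=C\,9^k\log N_S\sqrt{\frac{\log(2l/\zeta)}{N_S}}
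\]
with a suitable universal constant $C$. If $l\theta\le\lambda$, then with probability at least $1-\zeta$,
\[
\|\hat h-h\|\le\frac{\sqrt l\,\Lambda\,\theta}{\lambda}.
\]
\end{theorem}

If $\Lambda\le2\sum_i|h_i|$, the relative error $\varepsilon=\|\hat h-h\|/\|h\|$ therefore obeys
\[
\varepsilon\le 2l\theta/\lambda\le\sqrt{l\tr M^{-2}}\cdot2\sqrt l\,\theta .
\]
The whole parenthesis in Eq.~\eqref{eq:old} is replaced by $2\sqrt l\,\theta$.

We next look for the best possible dependence on the state. From now on $\rho=\ket\psi\bra\psi$ unless stated otherwise. The quantum Fisher information matrix of one copy, observed at a time drawn from $\mu$, is
\begin{equation}\label{eq:F}
F_{ij}=4\int d\mu(t)\Big(\re\langle K_iK_j\rangle_\psi-\langle K_i\rangle_\psi\langle K_j\rangle_\psi\Big),\qquad
K_i(t)=\int_0^te^{iHs}L_ie^{-iHs}ds .
\end{equation}
By the quantum Cram\'er--Rao inequality~\cite{Helstrom}, every locally unbiased estimator using $N_S$ such copies has mean squared error at least $\tr F^{-1}/N_S$. This holds even when $\psi$ is known and all copies are measured jointly. Let $f$ be the smallest eigenvalue of $F$.

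\begin{theorem}\label{th:CR}
There are a universal constant $C$ and a protocol, depending only on the $L_i$, $\mu$, $T$ and $N_S$, with the following property. For every $H$ and every pure state with $f>0$,
\begin{equation}\label{eq:CR}
\mathbb E\|\hat h-h\|^2\le\frac{5\tr F^{-1}}{N_S}
\qquad\text{whenever}\qquad
N_S\ge\big[3^kl(1+T)(1+1/f)\big]^C .
\end{equation}
All evolution times lie in $[0,T]$.
\end{theorem}

One tenth of the shots gives rough estimates of $h$ and $F$. Each remaining shot compares an unevolved copy with a copy evolved for a time drawn from $\mu$. This stage is more demanding than Section~\ref{sec:alg}: it applies the inverse of the estimated evolution, as in Ref.~\cite{Wiebe}, and keeps $l$ pointer modes coherent between shots. Theorem~\ref{th:CR} counts copies only. At fixed dimension and $N_S\to\infty$, bounds of this kind belong to asymptotic estimation theory~\cite{GillMassar,Kahn,Tsang}. The new point is the threshold in Eq.~\eqref{eq:CR}, which can be exponentially smaller than the cost of learning $\psi$.

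The matrices $M$ and $F$ are closely related. For a real unit vector $a$, let
\[
v(t)=(\id-\rho)\sum_ia_iK_i(t)\ket\psi .
\]
Then $v(0)=0$, the variance of $A$ in $\rho(t)$ is $\|\dot v(t)\|^2$, and
\begin{equation}\label{eq:v}
a^TFa=4\int d\mu\,\|v\|^2,\qquad a^TMa=2\int d\mu\,\|\dot v\|^2,\qquad\|\ddot v\|\le2l^{3/2}.
\end{equation}

\begin{lemma}\label{lem:MF}
Let $\lambda_T$ be the value of $\lambda$ for the uniform distribution on $[0,T]$. For every $\mu$ we have $f\le2T^2\lambda_T$. For uniform $\mu$ we also have
\[
f\ge\frac{\lambda_T}{24T}\min\Big\{T,\sqrt{\lambda_T/(32l^3)}\Big\}^3 .
\]
\end{lemma}

\begin{proof}
The first claim follows from $\|v(t)\|^2\le T\int_0^T\|\dot v\|^2$. For the second, some $t_*$ satisfies $\|\dot v(t_*)\|\ge\gamma:=\sqrt{\lambda_T/2}$. Take a subinterval of $[0,T]$ containing $t_*$, of length $\ell=\min\{T,\gamma/(4l^{3/2})\}$. On it, the real component of $v$ along $\dot v(t_*)$ has derivative at least $\gamma/2$. Hence $\int_0^T\|v\|^2\ge\gamma^2\ell^3/48$.
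\end{proof}

Some polynomial dependence on $1/\lambda_T$ is unavoidable. Let $a$ be the lowest eigenvector of $M$ for uniform $\mu$. By Duhamel's formula, the states evolved under $H$ and $H+\epsilon A$ differ, up to a phase, by at most $\epsilon\int_0^T\|\dot v\|\le\epsilon T\sqrt{\lambda_T}$ throughout $[0,T]$. Any method thus needs $\Omega(1/(\epsilon T\sqrt{\lambda_T}))$ copies to distinguish them.

\section{Information and inverse participation ratio}

It remains to determine which states have a large $\lambda$. In this section $\mu$ is uniform on $[0,T]$. Let $p_\alpha=|\langle\alpha|\psi\rangle|^2$ be the populations of the energy eigenstates, so that $\IPR=\sum_\alpha p_\alpha^2\ge1/d$. We first put the argument of Ref.~\cite{RPL} in quantitative form.

\begin{proposition}
Suppose that the differences $E_\alpha-E_\beta$, $\alpha\ne\beta$, are nonzero and distinct. Put $\xi=\sqrt{d\,\IPR-1}$. In the limit $T\to\infty$,
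\[
\|M/2-\id\|\le3^k\xi+\xi^2+l\,\IPR .
\]
\end{proposition}

\begin{proof}
Let $\bar\rho=\sum_\alpha p_\alpha\ket\alpha\bra\alpha$. For a real unit vector $a$, time averaging gives
\[
\tfrac12a^TMa=\tr(\bar\rho A^2)-(\tr\bar\rho A)^2-\sum_{\alpha\ne\beta}p_\alpha p_\beta|A_{\alpha\beta}|^2 .
\]
We have $\tr A=0$, $\tr A^2=d$ and $\tr(\bar\rho-\id/d)^2=\xi^2/d$. Hypercontractivity for Hermitian operators of Pauli degree at most $k$ states that $\tr A^4/d\le9^k(\tr A^2/d)^2$~\cite{MO}. By Cauchy--Schwarz, $|\tr(\bar\rho A^2)-1|\le3^k\xi$ and $|\tr\bar\rho A|\le\xi$. As in Ref.~\cite{Short}, the inequality $2p_\alpha p_\beta\le p_\alpha^2+p_\beta^2$ bounds the last sum by $\|A\|^2\IPR$.
\end{proof}

Since $M_{ii}\le2$, states of minimal IPR maximize $\lambda$ up to an error $2l/d$. This criterion has a narrow range, however. If $H$ commutes with $L_1$, an equal superposition of the eigenstates with $L_1=1$ has $\IPR=2/d$ and $\lambda=0$. We now show that a weak random perturbation removes every such obstruction, whatever the IPR.

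Call two qubits neighbours if some $L_i$ acts on both. We make two assumptions.
\begin{itemize}
\item[(a)] Each qubit has at most $\Delta$ neighbours. The $L_i$ include all one-qubit Pauli operators and all two-qubit Pauli operators on neighbouring pairs.
\item[(b)] The couplings are independent random variables in $[-1,1]$. Those of the one- and two-qubit terms have densities at most $\phi$.
\end{itemize}
These cover any finite-range lattice Hamiltonian with bounded couplings, after rescaling and adding independent uniform noise of width $1/\phi$ to all one- and two-body terms within its range. The width may be inverse polynomial. Note that $k\le\Delta+1$ and $N_q\le l$.

\begin{theorem}\label{th:gap}
Assume (a) and (b). Fix any pure state $\psi$ independently of the random couplings, any $T>0$ and any $0<\zeta<1$. Put $Q=2l\phi(T+1/T)/\zeta$. With probability at least $1-\zeta$,
\[
\lambda\ge Q^{-C}\qquad\text{and}\qquad f\ge Q^{-C},
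\]
where $C$ depends only on $\Delta$.
\end{theorem}

On this event, the algorithm of Section~\ref{sec:alg} runs in time polynomial in $Q$ and the inverse accuracy, and Eq.~\eqref{eq:CR} holds after a number of shots polynomial in $Q$.

The proof divides the qubits into two classes. Call a non-identity Pauli string $W$ a \emph{witness} if it has weight at most $2k$ and $|\langle W\rangle_\psi|\ge1/(2l)$. Its support need not be connected. A qubit is \emph{polarized} if it lies in the support of a witness. Terms that touch a polarized qubit are revealed by the dynamics, while the other terms already fluctuate at $t=0$. For a set $S$ of qubits, let $a_S$ be the restriction of $a$ to the terms whose support meets $S$.

\begin{lemma}\label{lem:local}
Let $S$ be the support of a witness. With probability at least $1-\zeta/l$, every real vector $a$ satisfies $a^TMa\ge Q^{-C}\|a_S\|^2$.
\end{lemma}

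This lemma is proved in Appendix~\ref{app:B}.

\begin{proof}[Proof of Theorem~\ref{th:gap}]
Choose one witness for each polarized qubit. With probability at least $1-\zeta$, Lemma~\ref{lem:local} holds for all of them. Write a real unit vector as $a=a'+a''$, where $a'$ collects the terms that touch a polarized qubit.

If $\|a'\|\ge1/(4\sqrt l)$, one of the chosen witnesses has $\|a_S\|\ge1/(4l)$, and Lemma~\ref{lem:local} gives $a^TMa\ge Q^{-C}$.

Otherwise, consider $\ket\psi$ and the vectors $L_i\ket\psi$ for the terms that avoid all polarized qubits. Their Gram matrix has unit diagonal. Up to a phase, each off-diagonal entry is the expectation of a non-identity string of weight at most $2k$ on unpolarized qubits, so its modulus is below $1/(2l)$. A row has at most $l$ such entries, and the Gram matrix is therefore at least $\id/2$. It follows that
\[
\|\dot v(0)\|=\big\|(A-\langle A\rangle_\psi)\ket\psi\big\|\ge\|a''\|/\sqrt2-\sqrt l\,\|a'\|>0.4 .
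\]
By Eq.~\eqref{eq:v}, $\|\dot v(t)\|\ge0.2$ up to time $l^{-3/2}/10$. Hence
\begin{equation}\label{eq:unpol}
a^TMa\ge0.08\min\{1,1/(10Tl^{3/2})\}.
\end{equation}
This proves the bound on $\lambda$. Lemma~\ref{lem:MF} gives the bound on $f$.
\end{proof}

\section{Examples}

\subsection{An almost stationary state}

Take $\psi=\ket{0\cdots0}$ and $H_0=-\frac12\sum_x\sigma_x^z$ in a model satisfying (a). Add independent noise, uniform in $[-l^{-2},l^{-2}]$, to every coupling. Then $\|H-H_0\|\le1/l$. Since $\psi$ is the ground state of $H_0$ and the gap is one, $\IPR=1-O(l^{-2})$. Theorem~\ref{th:gap} applies with $\phi=l^2/2$. Thus an almost completely localized state reveals all the couplings, including their overall scale, at polynomial cost.

\subsection{Noisy state preparation}

Let $\rho$ be mixed, with eigenvalues $\pi_1>\pi_2\ge\cdots$ and leading eigenvector $\psi$. In the eigenbasis of $\rho(t)$,
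\[
-\tr[A,\rho(t)]^2=\sum_{m,n}(\pi_m-\pi_n)^2|A_{mn}|^2\ge2(\pi_1-\pi_2)^2\sum_{n>1}|A_{1n}|^2 .
\]
So the matrix $M$ of $\rho$ is at least $(\pi_1-\pi_2)^2$ times that of $\psi$. Theorems~\ref{th:bound} and~\ref{th:gap} remain polynomial whenever $\pi_1-\pi_2$ is inverse polynomial.

\subsection{Maximally delocalized states}

The optimal states of Ref.~\cite{RPL} are $\ket{\psi_{\rm opt}}=d^{-1/2}\sum_\alpha e^{i\varphi_\alpha}\ket\alpha$. Let the phases be independent, uniform and unknown, or alternatively let $\psi$ be Haar random.

In both ensembles $\mathbb E\langle P\rangle_\psi^2\le1/d$ for every Pauli string $P\ne\id$. Except with probability $4l^4/d$, all $|\langle L_i\rangle_\psi|$ and all $|\langle L_iL_j\rangle_\psi|$ with $i\ne j$ are below $1/(2l)$. The derivation of Eq.~\eqref{eq:unpol} then applies to every unit vector $a$, without assumptions (a) and (b). Pairs of copies thus suffice to learn any $k$-local Hamiltonian at polynomial cost, for fixed $k$. Single copies do not.

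\begin{theorem}\label{th:single}
Consider a protocol that measures $N_S$ copies one at a time, with adaptively chosen times and measurements and with classical memory only. In both ensembles, its record is within total variation distance $N_S^2/d$ of a distribution that does not depend on $H$. Distinguishing any two Hamiltonians with success probability $2/3$ requires $N_S\ge2^{N_q/2}/\sqrt6$.
\end{theorem}

\begin{proof}
We adapt the purity-testing argument of Ref.~\cite{CCHL}. Fix any internal randomness and refine all measurements to rank one. A record specifies times $t_n$ and effects $w_n\ket{u_n}\bra{u_n}$ with unit vectors $u_n$. On maximally mixed copies it would have probability $p_0=\prod_n(w_n/d)$, independently of $H$.

Let $\kappa=\prod_{n<N_S}(1+n/d)$. The Haar average of $\rho^{\otimes N_S}$ is $N_S!/(\kappa d^{N_S})$ times the symmetric projector. Hence $p_{\rm Haar}=p_0\operatorname{per}(\Gamma)/\kappa$, where $\Gamma$ is the Gram matrix of the vectors $e^{iHt_n}u_n$. The permanent of a positive semidefinite matrix is at least the product of its diagonal entries~\cite{Marcus}, so $p_{\rm Haar}\ge p_0/\kappa$.

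For random phases, the average of $\rho^{\otimes N_S}$ is diagonal in the occupation-number basis of the symmetric subspace, with eigenvalues at most $N_S!/d^{N_S}$. So $p_{\rm Haar}\ge p_{\rm opt}/\kappa$ as well. Each of these two inequalities bounds a total variation distance by $1-1/\kappa\le N_S^2/(2d)$. Distinguishing two Hamiltonians therefore requires $2N_S^2/d\ge1/3$.
\end{proof}

\section{Conclusions and outlook}

An exponential factor in Eq.~\eqref{eq:old} is unavoidable for single-copy measurements, and it disappears when copies are processed in pairs. Beyond a polynomial number of shots, ignorance of a pure initial state costs only a constant factor in accuracy. Delocalization optimizes the long-time TQCM, but for weakly random lattice models it is not needed for polynomial efficiency.

Several limitations remain. We assumed ideal measurements. The exponent in Theorem~\ref{th:gap} comes from a \L ojasiewicz inequality and is not explicit. That theorem also requires bounded degree and a state chosen independently of the perturbation. It would be interesting to know whether, for most Hamiltonians, an inverse-polynomial energy variance suffices for all pure states simultaneously.

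\begin{thebibliography}{99}
\bibitem{daSilva} M.~P. da Silva, O. Landon-Cardinal and D. Poulin, Phys. Rev. Lett. \textbf{107}, 210404 (2011).
\bibitem{Zubida} A. Zubida, E. Yitzhaki, N.~H. Lindner and E. Bairey, arXiv:2108.08824.
\bibitem{HKT} J. Haah, R. Kothari and E. Tang, Nat. Phys. \textbf{20}, 1027 (2024).
\bibitem{Franca} D. Stilck Fran\c ca \emph{et al.}, Nat. Commun. \textbf{15}, 311 (2024).
\bibitem{HTFS} H.-Y. Huang, Y. Tong, D. Fang and Y. Su, Phys. Rev. Lett. \textbf{130}, 200403 (2023).
\bibitem{Gong} W. Gong, M. Ma, S. Chen, J. Cotler and H.-Y. Huang, \emph{Out-of-control Hamiltonian learning}, arXiv:2610.06709.
\bibitem{Cedillo} C. Cedillo Vayson de Pradenne, J. Cotler and H.-Y. Huang, \emph{Learning Hamiltonians at long times}, arXiv:2606.05690.
\bibitem{Qi} X.-L. Qi and D. Ranard, Quantum \textbf{3}, 159 (2019).
\bibitem{Chertkov} E. Chertkov and B.~K. Clark, Phys. Rev. X \textbf{8}, 031029 (2018).
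\bibitem{Bairey} E. Bairey, I. Arad and N.~H. Lindner, Phys. Rev. Lett. \textbf{122}, 020504 (2019).
\bibitem{Li} Z. Li, L. Zou and T.~H. Hsieh, Phys. Rev. Lett. \textbf{124}, 160502 (2020).
\bibitem{RPL} D. Rattacaso, G. Passarelli and P. Lucignano, \emph{High-accuracy Hamiltonian learning via delocalized quantum state evolutions}, Quantum \textbf{7}, 905 (2023), arXiv:2204.03997.
\bibitem{Ekert} A.~K. Ekert \emph{et al.}, Phys. Rev. Lett. \textbf{88}, 217901 (2002).
\bibitem{HKP} H.-Y. Huang, R. Kueng and J. Preskill, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{Zhou} Y. Zhou and Z. Liu, \emph{A hybrid framework for estimating nonlinear functions of quantum states}, arXiv:2208.08416.
\bibitem{Helstrom} C.~W. Helstrom, \emph{Quantum Detection and Estimation Theory} (Academic Press, 1976).
\bibitem{Wiebe} N. Wiebe, C. Granade, C. Ferrie and D.~G. Cory, Phys. Rev. Lett. \textbf{112}, 190501 (2014).
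\bibitem{GillMassar} R.~D. Gill and S. Massar, Phys. Rev. A \textbf{61}, 042312 (2000).
\bibitem{Kahn} J. Kahn and M. Gu\c t\u a, Commun. Math. Phys. \textbf{289}, 597 (2009).
\bibitem{Tsang} M. Tsang, F. Albarelli and A. Datta, Phys. Rev. X \textbf{10}, 031023 (2020).
\bibitem{MO} A. Montanaro and T.~J. Osborne, \emph{Quantum Boolean functions}, Chicago J. Theor. Comput. Sci. (2010), arXiv:0810.2435.
\bibitem{Short} A.~J. Short, New J. Phys. \textbf{13}, 053009 (2011).
\bibitem{CCHL} S. Chen, J. Cotler, H.-Y. Huang and J. Li, \emph{Exponential separations between learning with and without quantum memory}, FOCS 2021, arXiv:2111.05881.
\bibitem{Marcus} M. Marcus, Bull. Amer. Math. Soc. \textbf{69}, 494 (1963).
\bibitem{AK} E. Arthurs and J.~L. Kelly, Bell Syst. Tech. J. \textbf{44}, 725 (1965).
\bibitem{Huggins} W.~J. Huggins \emph{et al.}, Phys. Rev. Lett. \textbf{129}, 240501 (2022).
\bibitem{CCH} S. Chen, J. Cotler and H.-Y. Huang, \emph{Quantum probe tomography}, arXiv:2510.08499.
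\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry} (Springer, 1998), Corollary 2.6.7.
\end{thebibliography}

\appendix

\section{Details of the uncertainty bounds}\label{app:A}

\subsection{Proof of Theorem~\ref{th:bound}}

Interpolate $\beta_j$ at the nodes $0,\tau,4\tau,\dots,r^2\tau$. The Lagrange polynomial of the node $n^2\tau$, $n\ge1$, has derivative
\[
\frac1{n^2\tau}\prod_{1\le m\le r,\ m\ne n}\frac{m^2}{m^2-n^2}=c_n
\]
at zero. Since $\beta_j(0)=0$, Eq.~\eqref{eq:der} is the derivative of the interpolating polynomial. The ratio of binomial coefficients is at most one, so $\|c\|_1\le4/\tau=16\Lambda r$. Moreover $|\beta_j^{(m)}|\le2(2\Lambda)^m$. The interpolation remainder therefore bounds the bias by
\[
\frac{2(2\Lambda)^{r+1}}{(r+1)!}(r!)^2\tau^r\le4\Lambda(2\Lambda r\tau)^r\le\frac{4\Lambda}{N_S}.
\]
The same estimates hold with $-\tau$ in place of $\tau$.

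We take real parts of the single-shot estimates. Those for $M_{ij}$ are bounded by $4\cdot3^{2k+1}$, and those for $b_j$ by $32\Lambda r\,3^{k+1}$. Apply Hoeffding's inequality and a union bound to the $l^2+l$ entries. With probability at least $1-\zeta$,
\[
|\hat M_{ij}-M_{ij}|\le\theta/4,\qquad|\hat b_j-b_j|\le\Lambda\theta/4\qquad\text{for all }i,j.
\]
Then $\|\hat M-M\|\le\lambda/4$, and so $\|\hat M^{-1}\|\le2/\lambda$. Every entry of
\[
\hat M(\hat h-h)=(\hat b-b)-(\hat M-M)h
\]
has modulus at most $\Lambda\theta/2$, which proves the claim.\qed

\subsection{Proof of Theorem~\ref{th:CR}}

We follow the usual scheme of a rough estimate and a local correction~\cite{GillMassar}. The correction uses a joint pointer measurement in the manner of Refs.~\cite{AK,Huggins}. Its observables can be written down without knowing $\psi$.

Put $X=3^kl(1+T)(1+1/f)$. The notation $\tilde O$ hides fixed powers of $X$ and $\log N_S$. Since $F_{ii}\le4T^2$, we have
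\begin{equation}\label{eq:trivial}
1/T\le2/\sqrt f,\qquad\tr F^{-1}\ge l/(4T^2).
\end{equation}

\emph{Rough estimates.} Run Section~\ref{sec:alg} with $\lfloor N_S/20\rfloor$ shots, uniform times in $[0,T]$ and $\Lambda=l+r/T$. The offsets $n^2\tau$ are at most $T/4$, and for each $t$ we choose their sign so as to stay in $[0,T]$. Call the result $\tilde h$ and put $e=h-\tilde h$. By Theorem~\ref{th:bound} and Lemma~\ref{lem:MF}, $\|e\|=\tilde O(N_S^{-1/2})$ except with probability $N_S^{-2}$.

Define $\tilde K_i(t)$ by Eq.~\eqref{eq:F} with $\tilde H=\sum_i\tilde h_iL_i$ in place of $H$. Then $\|\tilde K_i-K_i\|\le T^2\|e\|_1$. On two copies, set
\[
D_i=\tilde K_i\otimes\id-\id\otimes\tilde K_i,\qquad O_i=iD_i\mathbb S .
\]
Since $D_i$ anticommutes with $\mathbb S$, the $O_i$ are Hermitian and $O_iO_j=D_iD_j$.

Divide another $\lfloor N_S/20\rfloor$ shots evenly among the observables $\frac12\{D_i,D_j\}$, $i\le j$. Measure them on $\psi\otimes\psi$, with $t$ drawn from $\mu$. They have norm at most $4T^2$ and mean $F_{ij}/2+\tilde O(N_S^{-1/2})$. By Hoeffding's inequality, except with probability $N_S^{-2}$, the empirical means form a symmetric matrix
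\[
\Sigma=F/2+\tilde O(N_S^{-1/2}).
\]
If a required inverse does not exist or $\Sigma$ is not positive definite, the protocol outputs zero. Until the last step, we condition on outcomes for which both rough estimates succeed.

\emph{Signal.} In each of the remaining $N\ge0.9N_S$ shots, draw $t$ from $\mu$. Take one unevolved copy, and apply $e^{i\tilde Ht}$ to a copy evolved for time $t$. The pair is then in the state $\psi\otimes\chi$, where the Dyson series gives
\[
\chi=e^{i\tilde Ht}e^{-iHt}\psi=\psi-i\sum_je_j\tilde K_j\psi+\tilde O(N_S^{-1}).
\]
The expectation of $O_i$ in this state is $-2\im\big(\langle\psi|\tilde K_i|\chi\rangle\langle\chi|\psi\rangle\big)$. Let $\langle\cdot\rangle$ include the average over $t$. Substituting the expansion of $\chi$ gives
\begin{equation}\label{eq:signal}
\langle O\rangle=\tfrac12Fe+\tilde O(N_S^{-1})=\Sigma e+\tilde O(N_S^{-1}),\qquad
\re\langle O_iO_j\rangle=\Sigma_{ij}+\tilde O(N_S^{-1/2}).
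\end{equation}

Define the vector of observables $P=\Sigma^{-1/2}O$, and write $P_u=u\cdot P$ and $\Gamma_{ij}=\langle P_iP_j\rangle$. Then $\|P_u\|=\tilde O(\|u\|)$. Both $\Gamma$ and its complex conjugate are positive semidefinite, so
\begin{equation}\label{eq:Gamma}
\|\im\Gamma\|\le\|\re\Gamma\|=1+\tilde O(N_S^{-1/2}).
\end{equation}

\emph{Joint measurement.} Take $l$ pointer modes with positions $q$ and momenta $p$. Prepare each in a real centred Gaussian wave function with position variance $1/(2N)$ and momentum variance $N/2$. Couple them to each of the $N$ pairs in turn through $e^{iq\cdot P}$, and finally measure all the momenta.

For a real unit vector $u$, the coupling transforms $u\cdot p$ in the Heisenberg picture into $u\cdot p+\sum_{n=1}^NY_u^{(n)}(q)$. Here $Y_u^{(n)}$ acts on the $n$th pair as
\[
Y_u(q)=\int_0^1e^{-isP_q}P_ue^{isP_q}ds=P_u-\tfrac i2[P_q,P_u]+\tilde O(\|q\|^2).
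\]
At fixed $q$, its mean minus $\langle P_u\rangle$ is
\[
m(q)=q^T(\im\Gamma)u+\tilde O(\|q\|^2),
\]
and its variance $s^2(q)$ is at most $1+\tilde O(N_S^{-1/2}+\|q\|)$.

Let $p^{\rm out}$ be the measured vector and put $z=p^{\rm out}/N-\langle P\rangle$. The pairs are independent. Also, the anticommutator of $u\cdot p$ with a real function of $q$ has zero mean in a real wave function. Therefore
\[
\mathbb E(u\cdot z)^2=\frac1{2N}+\mathbb E_q\,m(q)^2+\frac{\mathbb E_q\,s^2(q)}N\le\frac{2+\tilde O(N_S^{-1/2})}{N}.
\]
In the last step we used Eq.~\eqref{eq:Gamma}, $\mathbb E\,qq^T=\id/(2N)$ and $\mathbb E\|q\|^4=\tilde O(N^{-2})$.

\emph{Output.} Put $h'=\tilde h+\Sigma^{-1/2}p^{\rm out}/N$. By Eq.~\eqref{eq:signal}, $h'-h=\Sigma^{-1/2}z+\tilde O(N_S^{-1})$. With Eq.~\eqref{eq:trivial}, this gives the conditional bound
\[
\mathbb E\|h'-h\|^2\le\big(4+\tilde O(N_S^{-1/2})\big)\frac{\tr F^{-1}}{N}.
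\]
The output $\hat h$ is the projection of $h'$ onto $[-1,1]^l$. Projection cannot increase the error, and it limits the contribution of failed rough estimates to $8l/N_S^2$. Since $4/0.9<5$, Eq.~\eqref{eq:CR} follows once $N_S\ge X^C$ for a sufficiently large $C$.\qed

\section{Details of the information bound}\label{app:B}

We prove Lemma~\ref{lem:local}. Passing from a nonzero local determinant to a polynomial condition number is familiar from smoothed Hamiltonian learning~\cite{CCH,Cedillo,Gong}. The task here is to find such a determinant for an arbitrary state.

Let $W$ have support $S$. Let $\partial S$ be the set of neighbours of $S$ outside $S$, and put $R=S\cup\partial S$. Every term that meets $S$ is supported in $R$, and $|R|$ is bounded in terms of $\Delta$. Let $\mathcal G$ be the real span of the one-qubit terms in $R$ and the two-qubit terms between $S$ and $\partial S$.

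\begin{lemma}\label{lem:alg}
Let $\varrho$ be a state on $R$ with $\tr(\varrho W)\ne0$. There is $G\in\mathcal G$ with the following property. If $A$ is a complex combination of the terms that meet $S$, and
\begin{equation}\label{eq:kernel}
\tr_{\partial S}\big[e^{-iGt}\varrho e^{iGt},A\big]=0\qquad\text{for all real }t,
\end{equation}
then $A=0$.
\end{lemma}

\begin{proof}
\emph{Choice of basis.} Choose an orthonormal basis for each qubit of $S$. Label the product basis by $s\in\{\pm1\}^S$, and let $Z_x\ket s=s_x\ket s$. The blocks $\varrho_{ss'}=\bra s\varrho\ket{s'}$ and $A_{ss'}=\bra sA\ket{s'}$ are operators on $\partial S$.

The bases can be chosen so that $\tr\varrho_{ss'}\ne0$ for all $s,s'$. Indeed, each trace is a real analytic function on the connected group $SU(2)^S$. The conjugates of any one-qubit matrix unit span a space containing all traceless matrices. Thus the local conjugates of $\ket{s'}\bra s$ span a space containing $W$, and the trace is not identically zero. A finite product of such functions is nonzero somewhere. Fix bases of this kind.

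\emph{Choice of fields.} Let the qubits of $S$ control the fields on their neighbours:
\[
G=\sum_{x\in S}\omega_xZ_x+\sum_s\ket s\bra s\otimes G_s,\qquad
G_s=\sum_{y\in\partial S}\vec g_y(s)\cdot\vec\sigma_y,\qquad
\vec g_y(s)=\vec g_y+\sum_{x\in S,\,x\sim y}s_x\vec g_{xy}.
\]
Here $x\sim y$ means that $x$ and $y$ are neighbours, so $G\in\mathcal G$. Put
\[
Y_{ss'}(t)=e^{-iG_st}\varrho_{ss'}e^{iG_{s'}t}.
\]
For $s\ne s'$, let $E_{ss'}\subseteq\partial S$ consist of the qubits with a neighbour at which $s$ and $s'$ differ. We claim that the vectors $\vec g$ can be chosen so that, for all $s\ne s'$,
\begin{equation}\label{eq:span}
\text{the operators }\tr_{\partial S\setminus E_{ss'}}Y_{ss'}(t),\ t\in\mathbb R,\text{ span all operators on }E_{ss'}.
\end{equation}

First fix one pair $s,s'$. Outside $E_{ss'}$ the two fields agree and cancel under the partial trace. What remains is the evolution of $Y=\tr_{\partial S\setminus E_{ss'}}\varrho_{ss'}$, which is nonzero because its trace is nonzero. If $E_{ss'}$ is empty, there is nothing more to prove. Otherwise, the vectors $\vec g_y(s)$ and $\vec g_y(s')$, $y\in E_{ss'}$, can all be prescribed independently.

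Choose their directions so that every matrix element of $Y$ between the two product eigenbases is nonzero. This is possible by the same analyticity argument, since product vectors span the Hilbert space. Choose their lengths to be distinct powers of two. The matrix elements then oscillate at the distinct frequencies $\sum_y(\pm|\vec g_y(s)|\pm|\vec g_y(s')|)$, which proves Eq.~\eqref{eq:span} for this pair.

For each pair, Eq.~\eqref{eq:span} is equivalent to linear independence of the time derivatives at zero of orders below $4^{|E_{ss'}|}$. This is the nonvanishing of a polynomial in the $\vec g$. Each of these polynomials is nonzero, so one choice works for all pairs.

\emph{Separation of frequencies.} We have
\[
e^{-iGt}\varrho e^{iGt}=\sum_{s,s'}e^{-it\,\omega\cdot(s-s')}\ket s\bra{s'}\otimes Y_{ss'}(t).
\]
The frequencies of $Y_{ss'}$ lie in $[-2\Omega,2\Omega]$, where $\Omega=\max_s\|G_s\|$. Take the $\omega_x$ to be $4\Omega+1$ times distinct powers of three. Different vectors $s-s'\in\{0,\pm2\}^S$ then give disjoint sets of frequencies. So Eq.~\eqref{eq:kernel} holds separately for each value of $s-s'$.

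\emph{Flipping all qubits.} The difference $2s$ arises only from the pair $(s,-s)$, and $E_{s,-s}=\partial S$. By Eq.~\eqref{eq:span},
\[
\tr_{\partial S}\big[\ket s\bra{-s}\otimes Y,A\big]=0\qquad\text{for every operator }Y\text{ on }\partial S.
\]
For $s'\ne-s$, the $(s,s')$ entry of this equation is $\tr(YA_{-s,s'})=0$. Hence $A$ is block diagonal.

\emph{Flipping one qubit.} Let $s$ and $s'$ differ only at $x$. The $(s,s')$ entry of Eq.~\eqref{eq:kernel} now gives
\[
\tr\big(Y_{ss'}(t)(A_{s's'}-A_{ss})\big)=0\qquad\text{for all }t.
\]
Only terms that act on $x$ contribute to $A_{s's'}-A_{ss}$, so this operator is supported in $E_{ss'}$. It vanishes by Eq.~\eqref{eq:span}. All diagonal blocks therefore agree, and $A=\id_S\otimes A'$. Every term of $A$ acts nontrivially on $S$, so $\tr_SA=0$. Thus $A=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
All constants below depend only on $\Delta$. Put $J=4^{|R|}$ and $\ad_H=[H,\cdot\,]$. Define a matrix of bounded size by
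\[
\Phi(H,\rho)_{(B,j),\,i}=\tr\big(\rho\,\ad_H^j[L_i,B]\big).
\]
Its columns are the terms $L_i$ that meet $S$. Its rows are indexed by the Pauli strings $B$ on $S$ and the integers $0\le j<J$.

\emph{A large minor.} For $\varrho$ and $G$ as in Lemma~\ref{lem:alg}, the matrix $\Phi(G,\varrho)$ has full column rank. Indeed, the Cayley--Hamilton theorem for $\ad_G$ shows that a kernel vector satisfies $\tr(\varrho\,\ad_G^j[A,B])=0$ for every $j\ge0$ and every $B$. Summing the exponential series gives Eq.~\eqref{eq:kernel}. Rescaling $G$ does not change the rank.

Let $D(\varrho)$ be the largest modulus of a maximal minor of $\Phi(G,\varrho)$, maximized over all $G\in\mathcal G$ whose coefficient vector has norm at most one. This function is continuous and semialgebraic on the compact set of states on $R$. It vanishes only where $\tr(\varrho W)=0$.

The \L ojasiewicz inequality~\cite{BCR} states that, if $g_1,g_2$ are continuous semialgebraic functions on a compact semialgebraic set and $g_1^{-1}(0)\subseteq g_2^{-1}(0)$, then $|g_2|^{C_1}\le C_2|g_1|$ for some constants $C_1,C_2$. Up to relabelling, there are only boundedly many choices of $R$, $W$ and the terms in $R$, so the constants can be taken uniform. Let $\varrho$ be the marginal of $\rho$ on $R$. Since $W$ is a witness, $D(\varrho)\ge Q^{-C}$.

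Fix $G$ and a set of rows that attain $D(\varrho)$. These choices do not depend on the random couplings. Let $g(H)$ be the corresponding minor of $\Phi(H,\rho)$, so that $|g(G)|=D(\varrho)$.

\emph{Anticoncentration.} Each entry in the row $(B,j)$ is homogeneous of degree $j$ in $H$. Hence $g$ is homogeneous of some bounded degree $n$. If $n=0$, then $|g(H)|=D(\varrho)$ for every $H$. Otherwise, for every $H$,
\[
g(H+sG)=g(G)\prod_{m=1}^n(s-z_m)
\]
for some complex numbers $z_m$. The leading coefficient is thus independent of all the couplings. For $u>0$, the set of real $s$ with $|g(H+sG)|<D(\varrho)u^n$ has length at most $2nu$.

Condition on the couplings outside $\mathcal G$. The others have joint density at most $\phi^{\dim\mathcal G}$ on a cube of bounded dimension. Integrating along lines parallel to $G$ gives
\[
\Pr\big[|g(H)|<D(\varrho)u^n\big]\le C\phi^{\dim\mathcal G}u .
\]
Choose $u$ so that the right side equals $\zeta/l$. Outside this event, $|g(H)|\ge Q^{-C}$.

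All entries of $\Phi(H,\rho)$ have modulus at most $2(2l)^J$. Since $|g(H)|$ is the product of the singular values of the chosen submatrix, its smallest singular value is at least $Q^{-C}$. The same lower bound holds for $\Phi(H,\rho)$.

\emph{From derivatives to the time average.} Normalize $\|a_S\|=1$ and put $y_B(t)=\tr(\rho(t)[A,B])$. Terms disjoint from $S$ commute with $B$, so $y_B$ depends only on $a_S$, and
\[
y_B^{(j)}(0)=i^j\big(\Phi(H,\rho)a_S\big)_{(B,j)},\qquad|y_B^{(J)}(t)|\le2\sqrt l\,(2l)^J .
\]
Some $B$ and some $j<J$ therefore satisfy $|y_B^{(j)}(0)|\ge\gamma:=Q^{-C}$. Use Taylor's theorem and the equivalence of norms on polynomials of degree below $J$. For $0<\ell\le\min\{1,T\}$, they give
\[
\Big(\frac1\ell\int_0^\ell|y_B|^2dt\Big)^{1/2}\ge c\gamma\ell^{J-1}-2\sqrt l\,(2l\ell)^J .
\]
For $\ell=Q^{-C'}$ with $C'$ large enough, the right side is at least $c\gamma\ell^{J-1}/2$. Finally, Cauchy--Schwarz bounds $|y_B(t)|^2$ by four times the variance of the full operator $A$ in $\rho(t)$. Hence
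\[
a^TMa\ge\frac1{2T}\int_0^\ell|y_B|^2dt\ge Q^{-C}.\qedhere
\]
\end{proof}

\end{document}
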